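# Short-Sale Constraints in Large Markets: Equilibrium, Critical Short-Sale Levels, and Recovering the SDF

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a large factor market, a single investor loses nothing from a short-sale constraint. We ask whether this remains true when every investor is constrained and expected returns clear the market. We find the limiting equilibrium for any number of factors and any limit on short positions, and a necessary and sufficient condition for the limit to be costless. With bounded loadings there is one critical short-sale level. The squared Sharpe ratio lost to the constraint is $O(1/N)$ above it and of order $N$ below it. With normal loadings, whenever a ban is costly, there are two critical levels of order $1/\sqrt{\log N}$. The first restores efficient risk sharing. Recovering the stochastic discount factor (SDF) from an investor's holdings takes $\sqrt2$ times as much short selling.

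JEL classification: D53, G11, G12

Keywords: Short-sale constraints, 130/30 portfolios, factor pricing, risk sharing, convex order

## 1 Introduction

The arbitrage pricing theory of Ross (1976) and its equilibrium version (Connor, 1984) let investors short freely. Many institutions cannot short at all, and others follow mandates such as 130/30, which cap short positions at a fraction $\zeta$ of portfolio value. Tong, Yuan, Zhou, and Zhou (2026, henceforth TYZZ) show that such limits are harmless to an investor in a large market. If factor pricing is exact and loadings are dispersed, the best long-only Sharpe ratio approaches the unconstrained one as the number of assets $N$ grows. They read this as support for the long-only demand system of Koijen and Yogo (2019), and for inferring the SDF from institutional holdings.

That reading concerns a market in which everyone is constrained. One investor avoids shorting by buying the assets whose loadings suit her, but those assets are in fixed supply. Can all investors do this at once? If not, how much short selling does the market need? We answer both questions, in three main results.

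First, we find the large-market equilibrium for every $\zeta$. Expected returns converge to a concave function of the loadings. This function is obtained from a Bellman equation with discount factor $\zeta/(1+\zeta)$, although the economy has only one period. We give the exact limiting welfare loss and a necessary and sufficient condition for it to vanish.

Second, with bounded loadings there is a critical level $\zeta^*$. Above it, factor pricing and the conclusion of TYZZ both hold in equilibrium, with errors of order at most $1/N$. Below it, the ratio of the constrained to the unconstrained Sharpe ratio tends to zero instead of one.

Third, with normal loadings, the leading example of TYZZ, there are two thresholds. If a ban is costly, there is a constant $\kappa^*>0$ such that risk sharing becomes efficient at $\zeta=\kappa^*/\sqrt{2\log N}$, while the SDF implied by an investor's holdings becomes accurate only at $\zeta=\kappa^*/\sqrt{\log N}$. Between the two, every pricing error and the welfare loss vanish, yet the maximal Sharpe ratio diverges. We obtain the exact power of $N$ for each quantity.

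Our paper is related to work on equilibrium without short sales, including Lintner (1969), Miller (1977), Jarrow (1980), Sharpe (1991), and Hong and Sraer (2016). Mathematically, the closest work is Choné, Gozlan, and Kramarz (2023), whose transport problem describes our limiting economy when $\zeta=0$. To our knowledge, the limit for $\zeta>0$, the critical levels, and the rates are new.

Section 2 sets up the market. Sections 3 and 4 treat banned and limited short sales. Section 5 compares the results with earlier work, Section 6 gives closed forms, and Section 7 concludes. All proofs are in Appendix B.

## 2 Problems of Aggregation

There is a risk-free asset, and $N$ risky assets have excess returns

$$r=\mu+Bf+\varepsilon. \tag{1}$$

The $K$ factors $f$ and the residuals $\varepsilon$ have mean zero and are uncorrelated, and $K$ is fixed. We normalize $\mathrm{Cov}(f)=I$. The eigenvalues of $\Psi=\mathrm{Cov}(\varepsilon)$ lie in a fixed interval $[c_0,C_0]\subset(0,\infty)$, and $\Sigma=BB^\top+\Psi$. The market portfolio $m$ satisfies $\mathbf 1^\top m=1$ and $c_0/N\le m_i\le C_0/N$. Both $\Psi$ and $m$ are nonrandom.

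The rows $b_1,b_2,\dots$ of $B$ are independent copies of a vector $b$ with mean $\bar b$. We assume one of two cases:

- **(B)** $b$ is bounded, and the convex hull $\mathcal C$ of its support has $0$ in its interior.
- **(G)** $b$ is normal with a positive definite covariance matrix $S$.

Investors know the loadings. All limits below hold for almost every draw of them.

There is a unit mass of investors. Type $e\in\mathbb R^K$ has outside income $e^\top f$. Types have a distribution $\pi$ with mean $\bar e$ and compact support $\mathcal E$. Everyone chooses from the set used by TYZZ,

$$\Omega(\zeta)=\{w:\mathbf 1^\top w_-\le\zeta\,\mathbf 1^\top w\}=\{w:\mathbf 1^\top w_-\le\delta\,\mathbf 1^\top w_+\},\qquad \delta=\frac{\zeta}{1+\zeta}, \tag{2}$$

where $w_+,w_-\ge0$ are the long and short positions. Type $e$ maximizes

$$U_e(w)=\mu^\top w-\tfrac12\mathrm{Var}(w^\top r+e^\top f). \tag{3}$$

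Unit risk aversion is a normalization, since another common value only rescales $\mu$. The same demands arise if investors have no outside income but disagree about factor means.

An *allocation* is a square-integrable family $(w_e)$ with $\int w_e\,d\pi=m$. It is *feasible* if every $w_e\in\Omega(\zeta)$. An *equilibrium* is a vector $\mu$ and a feasible allocation in which every type optimizes. Thus market values and covariances are given, and expected returns clear the market. We write $z_e=B^\top w_e+e$ for total factor exposure, and

$$J(w)=\tfrac12\int\big(|z_e|^2+w_e^\top\Psi w_e\big)\,d\pi$$

for the aggregate cost of bearing risk.

Without constraints, the equilibrium allocation $w^0$ minimizes $J$ over all allocations, and

$$\mu^0=B\lambda_N+\Psi m,\qquad \lambda_N=B^\top m+\bar e\ \to\ \lambda=\bar b+\bar e. \tag{4}$$

This is factor pricing up to a vanishing term. In the limit, type $e$ wants a portfolio with factor exposure $x_e=\lambda-e$. By Lemma 1(b) in the appendix, she can obtain it with a long-only portfolio of residual variance $O(1/N)$. This is the effect found by TYZZ. The difficulty is that these portfolios need not add up to $m$.

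In the constrained equilibrium, the holdings of type $e$ imply the SDF $M_e=1-w_e^\top(r-\mu)-e^\top f$. It assigns expected returns $\rho_e=Bz_e+\Psi w_e$, so its pricing errors are $g_e=\rho_e-\mu$. We measure the effect of the constraint by

$$\begin{aligned}L_N&=J(w)-J(w^0), &\Delta_N&=m^\top(\mu^0-\mu),\\ \Gamma_N&=\theta_*^2-\theta_\zeta^2, & H_N&=\int\big(g_e^\top\Sigma^{-1}g_e\big)^{1/2}d\pi,\end{aligned} \tag{5}$$

where $\theta_*^2=\mu^\top\Sigma^{-1}\mu$ and $\theta_\zeta=\max\{\mu^\top w:w\in\Omega(\zeta),\ w^\top\Sigma w\le1\}$.

Here $L_N$ is the welfare loss, and $\Delta_N$ is the fall in the market premium. The quantity $\Gamma_N$ is the efficiency gap studied by TYZZ, evaluated at equilibrium prices. Finally, $H_N$ is the average Hansen and Jagannathan (1997) distance from $M_e$ to the valid SDFs with mean one.

**Proposition 1.** *For every $N$ and $\zeta\ge0$ there is a unique equilibrium. Its allocation minimizes $J$ among feasible allocations, and*

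$$\mu_i=\min_{e\in\mathcal E}\{\rho_{ei}-v_e\},\qquad v_e=\delta\max_{e'\in\mathcal E}\Big\{\max_i(\rho_{ei}-\rho_{e'i})+v_{e'}\Big\}, \tag{6}$$

*where the second equation has a unique continuous solution $v$.*

A dollar held long entitles its owner to short $\delta$ dollars. She uses that right on the asset over which she differs most from some other investor. That investor buys the asset, which in turn entitles him to short. The number $v_e$ is the value of this chain, and it lowers the return that type $e$ requires.

## 3 No Short-Sales

Consider one factor, loadings symmetric about zero, and two equal groups who want exposures $d$ and $-d$. Without short sales, the most the market can do is give all positive-loading assets to one group and the rest to the other. This delivers exposures $\pm\mathbb E|b|$ per investor. Efficiency therefore requires $d\le\mathbb E|b|$, however many assets there are.

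The general condition is

$$\int\varphi(x_e)\,d\pi\le\mathbb E\varphi(b)\quad\text{for every convex, positively homogeneous }\varphi:\mathbb R^K\to\mathbb R. \tag{7}$$

We say that a condition holds *with slack* if, for some $\epsilon\in(0,1)$, it still holds when each type $e$ is replaced by $\bar e+(e-\bar e)/(1-\epsilon)$.

**Theorem 1.** *Let $\zeta=0$. Then $L_N\to0$ if and only if (7) holds. If (7) holds with slack, then $L_N=O(1/N)$, $\Gamma_N\to0$, and $H_N\to0$. If (7) fails, then $L_N$ has a positive limit and $\Gamma_N\asymp H_N^2\asymp N$.*

For one investor, only the support of the loadings matters. For the market, the distribution of loadings must be at least as dispersed as the distribution of desired exposures.

When (7) fails, $\theta_*$ grows like $\sqrt N$. The constrained ratio $\theta_\zeta$ stays bounded, because the first-order conditions give $\mu^\top w\le(\mu^0)^\top w$ on $\Omega(\zeta)$. Hence $\theta_\zeta/\theta_*\to0$.

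## 4 Limited Short-Sales

### 4.1 Equilibrium Prices

Let $\mathbb B$ be the unit ball of $\mathbb R^K$ and $R_N=\sqrt{2\log N}$. We allow the short-sale level $\zeta_N$ to depend on $N$, and summarize it by a number $\delta$ and a convex set $D$:

$$\begin{aligned}&\text{under (B):}&&\zeta_N=\zeta\ge0, &&\delta=\zeta/(1+\zeta), &&D=\delta\,\mathcal C;\\ &\text{under (G):}&&\zeta_NR_N\to\kappa\in[0,\infty), &&\delta=0, &&D=\kappa S^{1/2}\mathbb B.\end{aligned} \tag{8}$$

The set $D$ contains the exposures that can be sold short against one dollar held long. Write $h_D(u)=\max_{x\in D}u^\top x$.

Throughout, $Y$ denotes a nonempty compact convex subset of $\mathbb R^K$. It represents the factor premia that different investors require. Define $v_Y$ on $Y$ and $\psi_Y$ on $\mathbb R^K$ by

$$v_Y(y)=\max_{y'\in Y}\{h_D(y-y')+\delta v_Y(y')\},\qquad \psi_Y(b)=\min_{y\in Y}\{y^\top b-v_Y(y)\}. \tag{9}$$

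The first equation is a contraction, and its unique continuous solution is convex and nonnegative. The function $\psi_Y$ is concave and Lipschitz. Let

$$\Lambda(Y)=\mathbb E\psi_Y(b)+\tfrac12\int\big(|e|^2-\mathrm{dist}(e,Y)^2\big)\,d\pi-\tfrac12|\lambda|^2. \tag{10}$$

**Theorem 2.** *Assume (8). Then $\Lambda$ has a smallest maximizer $Y^*$. With $\Pi$ the Euclidean projection onto $Y^*$,*

*(i) $\sup_e|z_e-\Pi(e)|\to0$ and $\sup_e w_e^\top\Psi w_e\to0$;*

*(ii) $\max_i|\mu_i-\psi_{Y^*}(b_i)|/(1+|b_i|)\to0$;*

*(iii) $L_N\to\Lambda(Y^*)=\frac12\int|\Pi(e)-\lambda|^2d\pi$.*

*The limit in (iii) is zero, or equivalently $Y^*=\{\lambda\}$, if and only if*

$$\int\min_{y\in Y}y^\top x_e\,d\pi\ \ge\ \mathbb E\psi_Y(b)\qquad\text{for every }Y. \tag{11}$$

*If (11) fails, then $\Delta_N\asymp1$ and $\Gamma_N\asymp H_N^2\asymp N$.*

Residual risk is always diversified away, so any lasting loss comes from the sharing of factor risk. When (11) holds, $\psi_{Y^*}(b)=\lambda^\top b$. When it fails, a convex set of premia takes the place of the single vector $\lambda$.

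### 4.2 Bounded Loadings

**Theorem 3.** *Assume (B). There is $\zeta^*\in[0,\infty)$ such that (11) holds exactly when $\zeta\ge\zeta^*$.*

*(i) If $\zeta<\zeta^*$, then $L_N$ has a positive limit and $\Gamma_N\asymp H_N^2\asymp N$.*

*(ii) If $\zeta>\zeta^*$, then $L_N$, $\Gamma_N$, $H_N^2$, and $\max_i|\mu_i-\mu^0_i|$ are all $O(1/N)$.*

A finite short-sale allowance therefore always restores factor pricing. An arbitrarily small move across $\zeta^*$ changes the efficiency gap from order $N$ to order at most $1/N$.

### 4.3 Normal Loadings

With normal loadings, a larger market contains more extreme assets, and shorting them transfers more factor risk per dollar. But they are few, so their residual risk is hard to diversify. This trade-off produces two thresholds.

**Theorem 4.** *Assume (G), and suppose that (7) fails. There is $\kappa^*\in(0,\infty)$ such that (11) holds exactly when $\kappa\ge\kappa^*$. Let $\zeta_N\sqrt{2\log N}\to\kappa\in[0,\infty)$, and put $\alpha=\min\{1,(\kappa^*/\kappa)^2\}$, with $\alpha=1$ at $\kappa=0$. Then*

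$$L_N=N^{\alpha-1+o(1)},\quad \Delta_N=N^{\alpha-1+o(1)},\quad \Gamma_N=N^{2\alpha-1+o(1)},\quad H_N^2=N^{2\alpha-1+o(1)}.$$

*If $\kappa>0$, then $\mu_i^0-\mu_i=N^{\alpha-1+o(1)}$ uniformly in $i$. If instead $\zeta_N\sqrt{\log N}\to\infty$, as for any fixed $\zeta>0$, all these quantities are at most $N^{-1+o(1)}$.*

For $\kappa>\kappa^*$, the required short positions can be spread over about $N^{1-\alpha}$ assets. Their residual risk costs about $N^{\alpha-1}$, and the constraint passes a premium of that size on to all $N$ assets. The squared pricing errors then sum to about $N^{2\alpha-1}$.

The sum vanishes once short positions can be spread over more than about $\sqrt N$ assets, which happens for $\kappa>\sqrt2\,\kappa^*$. For $\kappa^*<\kappa<\sqrt2\,\kappa^*$, each asset is priced correctly in the limit, yet $\Gamma_N$ and $H_N$ diverge.

## 5 A Comparison

### 5.1 Portfolio choice and equilibrium

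Theorem 1 of TYZZ takes exact factor pricing as given. Our results determine when a constrained market supplies that premise. When it does not, averaging the SDFs implied by holdings is no remedy, because $\int\rho_e\,d\pi=\mu^0$. The correct way to combine holdings is the lower envelope in (6).

That short-sale constraints lower expected returns is the point of Miller (1977). Hong and Sraer (2016) obtain a kinked security market line with one factor, long-only funds, and unconstrained arbitrageurs. De Giorgi, Post, and Yalçın (2019) argue for a concave line under portfolio restrictions. Concavity is therefore familiar. Theorems 2–4 identify the concave function for any number of factors and any $\zeta$, and say exactly when it disappears. The recursion in (6) resembles the resale option of Harrison and Kreps (1978), with a chain of short sales in place of a sequence of dates.

### 5.2 Bundling and optimal transport

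An asset that cannot be shorted is a bundle of factor exposures that cannot be taken apart. Heckman and Scheinkman (1987) observed that bundling can prevent linear pricing of workers' skills, and Choné and Kramarz (2021) develop this idea. Choné, Gozlan, and Kramarz (2023) study the associated transport problem. They characterize the order in (7) and obtain a projection formula for quadratic cost (Theorems 5.2 and 5.8 of the arXiv version).

At $\zeta=0$, the structure of our limit is theirs. What Theorem 1 adds is the convergence of finite markets with residual risk, and the behavior of $\Gamma_N$ and $H_N$. For $\zeta>0$, holdings are signed and fall outside their framework. Our proofs do not use their results.

## 6 Examples

To treat both cases together, let $k=\zeta$ and $h=h_{\mathcal C}$ under (B), and let $k=\kappa$ and $h(u)=|S^{1/2}u|$ under (G). Let $k^*$ be the smallest $k\ge0$ at which (11) holds.

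**Corollary 1.** *(i) Suppose that $K=1$ or that there are two types. Under (B), suppose also that $\mathcal C=-\mathcal C$. Then*

$$k^*=\max_{|u|=1}\frac{\big(\int|u^\top x_e|\,d\pi-\mathbb E|u^\top b|\big)_+}{2h(u)}. \tag{12}$$

*(ii) Suppose that the laws of $b$ and $x_e$ are invariant under orthogonal maps, so that $h(u)=s|u|$ for some $s>0$. Then $k^*=(\int|x_e|\,d\pi-\mathbb E|b|)_+/(2s)$. For $k<k^*$, the set $Y^*$ is a ball of radius $\ell$ about $\lambda$, where*

$$\int(|x_e|-\ell)_+\,d\pi=\mathbb E|b|+2sk,\qquad \psi_{Y^*}(b)=\lambda^\top b-\ell\,(|b|+2sk). \tag{13}$$

Take one factor, $b$ uniform on $[-1,1]$, and two equal groups with $x_e=\pm1$. Then $\zeta^*=1/4$. A market of 130/30 funds has factor pricing, while a market of 120/20 funds has an unbounded maximal Sharpe ratio. Table 1 reports the limits. A zero-beta asset is correctly priced under a ban, but is overpriced for $0<\zeta<\zeta^*$, because holding it creates room to short.

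If instead $b$ is standard normal and $x_e=\pm2$, then $\kappa^*=1-1/\sqrt{2\pi}\approx0.60$. At $N=500$, the two thresholds of Theorem 4 are $\zeta\approx0.17$ and $\zeta\approx0.24$. These are first-order asymptotic values, not finite-$N$ guarantees.

## 7 Conclusion

A short-sale constraint can be free to each investor and costly to the market. Whether it is costly depends on the dispersion of desired exposures, the dispersion of loadings, and the short-sale level, through condition (11). With normal loadings, a level that suffices for risk sharing need not suffice for reading the SDF from an investor's holdings.

We have assumed known moments, no lending fees, and a common limit for all investors. We have also not determined whether $\Gamma_N$ vanishes exactly at $\zeta=\zeta^*$ or at $\kappa=\sqrt2\,\kappa^*$. Markets with a small unconstrained sector are a natural next case.

## A Tables

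**Table 1: Limiting equilibrium at different short-sale levels**

| | Long-only | 110/10 | 120/20 | 130/30 |
|---|---|---|---|---|
| Welfare loss $L_N$ | 0.125 | 0.045 | 0.005 | 0 |
| Fall in market premium $\Delta_N$ | 0.25 | 0.21 | 0.09 | 0 |
| Excess return at $b=0$ | 0 | −0.06 | −0.04 | 0 |
| Order of $\Gamma_N$ | $N$ | $N$ | $N$ | $O(1/N)$ |

Loadings are uniform on $[-1,1]$, and two equal groups have $x_e=\pm1$. The entries follow from Theorems 2 and 3 and from (13), with $\ell=(1/2-2\zeta)_+$.

## B Proofs

We write $\|\cdot\|$ for the Euclidean norm on $\mathbb R^N$, $\|w\|_A^2=w^\top Aw$, and $\|g\|_*=\|g\|_{\Sigma^{-1}}$. Vector inequalities are coordinatewise, and the positive constants $c,C$ do not depend on $N$. Let $\delta_N=\zeta_N/(1+\zeta_N)$, $\mathcal C_N=\mathrm{conv}\{b_1,\dots,b_N\}$, and $\bar g=\int g_e\,d\pi=\mu^0-\mu$.

We call a pair $(t,n_N)$ *admissible* in two situations. Under (B), or when $\zeta_N\equiv0$, the pair $(1,N)$ is admissible. Under (G), the pair $(t,N^{1-t^2})$ is admissible for each rational $t\in(0,1)$.

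The lemmas are in B.7. The logical order is Proposition 1, Lemmas 1–4, Theorem 2, Lemma 5, and then the other results.

### B.1 Proof of Proposition 1

The set $\Omega=\Omega(\zeta)$ is a closed convex cone. Let $V(a)=\max_{w\in\Omega}\{a^\top w-\frac12\|w\|_\Sigma^2\}$. This function is convex and continuously differentiable, and its gradient is the $\Sigma$-projection of $\Sigma^{-1}a$ onto $\Omega$. Type $e$ demands $\nabla V(\mu-Be)$.

Since $\Omega$ contains a ball about $m$, the function $\int V(\mu-Be)\,d\pi-\mu^\top m$ tends to infinity with $\|\mu\|$. It therefore has a minimizer, and any minimizer clears the market. Projections are nonexpansive and $B^\top\Sigma^{-1}B\preceq I$, so in any equilibrium

$$|B^\top(w_e-w_{e'})|^2+\|w_e-w_{e'}\|_\Psi^2\le|e-e'|^2. \tag{14}$$

The first-order conditions are $g_e^\top w_e=0$ and $g_e^\top w\ge0$ for all $w\in\Omega$. Take $w$ long one dollar in asset $i$ and short $\delta$ dollars in asset $j$, allowing $i=j$. This gives

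$$\min_i g_{ei}\ \ge\ \delta\max_i g_{ei}\ \ge\ 0. \tag{15}$$

Put $v_e=\delta\max_ig_{ei}$. By (2), $0=g_e^\top w_e\ge\sum_i(g_{ei}-v_e)(w_{ei})_+$. Thus $g_{ei}\ge v_e$, with equality whenever $w_{ei}>0$. Every asset is held long by some type, which proves the first equation in (6). Substituting it into the definition of $v_e$ gives the second equation, which is a contraction.

For any allocation $w'$, expand $J$ and use $\int(w_e'-w_e)\,d\pi=0$ to get

$$J(w')-J(w)=\int g_e^\top w_e'\,d\pi+\tfrac12\int\|w_e'-w_e\|_\Sigma^2\,d\pi. \tag{16}$$

Hence $w$ is the feasible minimizer of $J$, unique almost everywhere. By (14) it is unique on $\mathcal E$, and (6) then determines $\mu$. ∎

### B.2 Proof of Theorem 1

For $\zeta=0$ we have $v_Y=0$, and $-\psi_Y$ ranges over all finite convex, positively homogeneous functions. So (11) is (7), and Theorem 2 proves everything except the claims under slack.

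Under slack, Lemma 5 gives $L_N+\Delta_N=O(1/N)$. Since $g_e\ge0$, we have $\mu^0-\rho_e\le\bar g$. Multiply this by the portfolio $q(u)$ of Lemma 1(b), with $|u|=1$:

$$u^\top(\lambda_N-z_e)\le C\Delta_N+|q(u)^\top\Psi(m-w_e)|=O(N^{-1/2}),$$

uniformly in $u$ and $e$, by Theorem 2(i). By (6),

$$\max_{e,i}g_{ei}=\max_{e,e',i}(\rho_{ei}-\rho_{e'i})\le CN^{-1/2}\max_i|b_i|+o(1)\to0.$$

Also $\int\mathbf 1^\top g_e\,d\pi\le N\Delta_N/c_0=O(1)$. Therefore $H_N^2\le C\int\|g_e\|^2d\pi\to0$, and Lemma 2(a,b) gives $\Gamma_N\to0$. ∎

### B.3 Proof of Theorem 2

Write $z^N_e$ for the equilibrium exposures. By (14), they are uniformly Lipschitz in $e$. Their mean is $\lambda_N$, so they are uniformly bounded.

*Step 1: residual risk vanishes.* Let $\eta\in(0,1)$, and take $\tilde w$ from Lemma 3(a). The inequality $J(w)\le J(\tilde w)$ gives $\int\|w_e\|_\Psi^2d\pi\le C\eta$ for large $N$, with $C$ independent of $\eta$. So this integral tends to zero.

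The map $e\mapsto\|w_e\|_\Psi$ is 1-Lipschitz. Balls of a given radius centered in $\mathcal E$ have mass bounded away from zero. Hence $\sup_e\|w_e\|_\Psi\to0$, and so $\rho_{ei}=b_i^\top z_e^N+o(1)$ uniformly in $e$ and $i$.

*Step 2: prices along a subsequence.* By the Arzelà–Ascoli theorem, every subsequence has a further subsequence on which $z^N$ converges uniformly to some continuous $z$. Let $Z=\mathrm{conv}\,z(\mathcal E)$. By Lemma 1(c),

$$\delta_N\max_i(\rho_{ei}-\rho_{e'i})\to h_D(z_e-z_{e'})\quad\text{uniformly in }e,e'.$$

Since $v_Z$ is convex, both extrema in (9) for $Y=Z$ are attained on $z(\mathcal E)$. Thus $e\mapsto v_Z(z_e)$ solves the limit of the recursion in (6). The contraction constants stay below one, so $v_e\to v_Z(z_e)$ uniformly. The first equation in (6) now gives (ii), with $Z$ in place of $Y^*$.

Integrating $g_e^\top w_e=0$ gives $\mu^\top m=\int\big[(z_e^N)^\top(z_e^N-e)+\|w_e\|_\Psi^2\big]d\pi$. By Lemma 1(a), in the limit

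$$\mathbb E\psi_Z(b)=\int z_e^\top(z_e-e)\,d\pi. \tag{17}$$

Lemma 4 with $\mathcal C_N'=\mathcal C_N$ gives, for every $Y$,

$$\mathbb E\psi_Y(b)\le\int\min_{y\in Y}y^\top(z_e-e)\,d\pi. \tag{18}$$

*Step 3: the limit is unique.* Let $y_e$ be the projection of $e$ onto $Y$. By (18),

$$\Lambda(Y)+\tfrac12|\lambda|^2=\mathbb E\psi_Y(b)+\int\big(y_e^\top e-\tfrac12|y_e|^2\big)d\pi\le\tfrac12\int|z_e|^2d\pi-\tfrac12\int|y_e-z_e|^2d\pi. \tag{19}$$

By (17) and $\mathrm{dist}(e,Z)\le|e-z_e|$, we also have $\Lambda(Z)+\frac12|\lambda|^2\ge\frac12\int|z_e|^2d\pi$. So $Z$ maximizes $\Lambda$. By (19) and continuity, every maximizer has $y_e=z_e$ on $\mathcal E$, and hence contains $Z$.

Therefore $Z=Y^*$ and $z_e=\Pi(e)$, whatever the subsequence. This proves (i) and (ii). Part (iii) follows from $\int z_e\,d\pi=\lambda$ and Lemma 2(c).

*Step 4: the criterion.* If $z\equiv\lambda$, then (18) is (11). Conversely, if (11) holds, then (19) holds with $\lambda$ in place of $z_e$, and so $\Lambda\le0$.

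*Step 5: orders of magnitude.* By (i) and (ii), $0\le g_{ei}\le C(1+|b_i|)$. Hence $\Delta_N=O(1)$ and $H_N^2=O(N)$ in all cases. If (11) fails, Lemma 2(c) gives $\Delta_N\ge c$, and Lemma 2(a,b) gives $\Gamma_N\asymp H_N^2\asymp N$. ∎

### B.4 Proof of Theorem 3

Both sides of (11) change in the same way when $Y$ is translated or scaled, and they are equal for singletons. We may therefore assume that $0\in Y$ and $\mathrm{diam}\,Y=1$.

Choose $r_0>0$ with $r_0\mathbb B\subset\mathcal C$, and write $v^\delta$ for $v_Y$. Value iteration shows that $v^\delta$ increases with $\delta$. For $\delta>\delta'$, let

$$a(y)=\max_{y'\in Y}\{h_{\mathcal C}(y-y')+v^{\delta'}(y')\}\ \ge\ r_0/2.$$

Then $v^\delta\ge\delta a\ge v^{\delta'}+(\delta-\delta')r_0/2$. So raising $\delta'$ to $\delta$ lowers the right side of (11) by at least $(\delta-\delta')r_0/2$, uniformly in $Y$.

Next, $\min v^\delta\ge\delta(r_0/2+\min v^\delta)$, so $\psi_Y\le-v^\delta(0)\le-\zeta r_0/2$. The left side of (11) is at least $-\int|x_e|\,d\pi$. Thus (11) holds for large $\zeta$. Since $v^\delta$ is continuous in $\delta$, it holds exactly on a closed half-line $[\zeta^*,\infty)$.

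Spreading the types, as in the definition of slack, changes the left side by at most $\frac{\epsilon}{1-\epsilon}\int|e-\bar e|\,d\pi$. Hence (11) holds with slack for every $\zeta>\zeta^*$.

Part (i) now follows from Theorem 2. For (ii), Lemma 5 gives $L_N+\Delta_N=O(1/N)$, and Lemma 2(a,b) gives the rest. ∎

### B.5 Proof of Theorem 4

Here $v_Y(y)=\kappa\max_{y'\in Y}|S^{1/2}(y-y')|$, and the maximum is at least $c$ when $\mathrm{diam}\,Y=1$. As in B.4, condition (11) holds exactly on a half-line $[\kappa^*,\infty)$, and it holds with slack for $\kappa>\kappa^*$. Since (7) fails, $\kappa^*>0$.

For $\kappa<\kappa^*$, Theorem 2 gives the four rates, and Lemma 2(a) gives the claim about $\mu_i^0-\mu_i$. Now let $\kappa\ge\kappa^*$, allowing $\kappa=\infty$.

*Upper bound.* If $\kappa=\kappa^*$, then $L_N+\Delta_N=O(1)$ by B.3. Otherwise, take a rational $t\in(\kappa^*/\kappa,1)$ and $\kappa'\in(\kappa^*,t\kappa)$. Apply Lemma 5 with $\zeta_N'=\kappa'/R_N$. Since $\zeta_N\ge\zeta_N'/t$ for large $N$, it gives $L_N+\Delta_N=O(N^{t^2-1})$. Letting $t$ decrease,

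$$L_N+\Delta_N\le N^{\alpha-1+o(1)},$$

where $\alpha=0$ if $\kappa=\infty$.

*Lower bound.* Let $\kappa<\infty$, and take a rational $t\in(0,\kappa^*/\kappa)$. Put $\mathcal C_N'=\bar b+tR_NS^{1/2}\mathbb B$, so that $\delta_N\mathcal C_N'\to t\kappa S^{1/2}\mathbb B$. Some $Y$ violates (11) at the parameter $t\kappa$. But (11) holds at $\kappa$, so $B^\top w_e\to x_e$ uniformly by Theorem 2. Lemma 4 then forces

$$\int\sum_{i:\,b_i\notin\mathcal C_N'}(1+|b_i|)\,|w_{ei}|\,d\pi\ \ge\ c$$

for large $N$. By Lemma 1(c), the sum has $N^{1-t^2+o(1)}$ terms, and $\max_i|b_i|=O(R_N)$. The Cauchy–Schwarz inequality gives $\int\|w_e\|^2d\pi\ge N^{t^2-1-o(1)}$. By Jensen's inequality and Lemma 2(c),

$$L_N\ge\frac{c_0}2\int\|w_e\|^2d\pi-\frac CN.$$

Letting $t$ increase gives $L_N\ge N^{\alpha-1-o(1)}$. Since $\alpha>0$, Lemma 2(c) gives the same bound for $\Delta_N$.

Finally, $1/\delta_N=N^{o(1)}$. Lemma 2(a,b) converts the bounds for $\Delta_N$ into those for $\mu^0_i-\mu_i$, $H_N$, and $\Gamma_N$. ∎

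### B.6 Proof of Corollary 1

(i) It is enough to test (11) on segments. This is clear for $K=1$. With two types, replace $Y$ by the segment joining the two minimizers on the left of (11). That side is unchanged, and shrinking $Y$ can only lower $v_Y$ and raise $\psi_Y$.

For $Y=[0,u]$, the symmetry of $D$ gives $v_Y(0)=v_Y(u)=h_D(u)/(1-\delta)=kh(u)$. So (11) reads

$$\int(u^\top x_e)_-\,d\pi\le\mathbb E(u^\top b)_-+kh(u).$$

Since $\int x_e\,d\pi=\bar b$, this yields (12).

(ii) Translating the types and $Y$ together leaves $\Lambda$ unchanged, so we may take $\lambda=\bar e=0$. The smallest maximizer is then orthogonally invariant, so it is a ball $\ell\mathbb B$. On the boundary of such a ball, $v_Y=2\ell sk$, and hence $\psi_Y(b)=-\ell(|b|+2sk)$. The function $\ell\mapsto\Lambda(\ell\mathbb B)$ is concave, with derivative $\int(|x_e|-\ell)_+d\pi-\mathbb E|b|-2sk$. Both claims follow. ∎

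### B.7 Auxiliary Results

**Lemma 1.** *Almost surely, the following hold.*

*(a) $\sum_im_i\phi(b_i)\to\mathbb E\phi(b)$ for every Lipschitz $\phi$, and $\sum_i|b_i|^2=O(N)$.*

*(b) For large $N$ and every $x\in\mathbb R^K$, there is $q(x)$ with $B^\top q(x)=x$ and $0\le q(x)\le C|x|m$. There is also a linear map $\tau$ with $B^\top\tau(x)=x$ and $-C|x|m\le\tau(x)\le C|x|m$.*

*(c) Under (8), $\delta_N\mathcal C_N\to D$ in Hausdorff distance. Under (G), $\max_i|b_i|=O(R_N)$, and for rational $t\in(0,1)$ the number of loadings outside $\bar b+tR_NS^{1/2}\mathbb B$ is $N^{1-t^2+o(1)}$.*

*(d) Assume (8), and fix an admissible pair and $\eta>0$. For large $N$ and every $p\ge0$ with $\mathbf 1^\top p=1$, there is $\tilde p\ge0$ with $\mathbf 1^\top\tilde p=1$ such that*

$$\zeta_N|B^\top p-B^\top\tilde p/t|\le\eta,\qquad\|\tilde p\|^2\le C/n_N.$$

*Proof.* (a) For a fixed $\phi$, the variables $\phi(b_i)$ are sub-Gaussian and $\sum m_i^2\le C_0/N$, so the Borel–Cantelli lemma applies. Applying this to a countable convergence-determining family and to $\phi=|\cdot|$ gives the claim for all Lipschitz $\phi$. The second claim is the strong law of large numbers.

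(b) The convex set $\{B^\top q:0\le q\le m\}$ has support function $\sum_im_i(u^\top b_i)_+$. On the unit sphere this converges uniformly to $\mathbb E(u^\top b)_+>0$. So the set contains a fixed ball about zero, and scaling gives $q$. Let $\tau$ be the linear map that agrees with $q$ on the standard basis.

(c, d) Part (d) is trivial if $\zeta_N\equiv0$. Under (B), cover the support of $b$ by finitely many small balls centered in it. Each ball eventually contains a positive fraction of the loadings. Convex combinations of the equal-weight portfolios on these balls have squared norm $O(1/N)$, and their exposures approximate every point of $\mathcal C$.

Under (G), let $\xi_i=S^{-1/2}(b_i-\bar b)$. If $O$ is a fixed ball or the complement of one, the normal density gives $\Pr(\xi_i/R_N\in O)=N^{-\iota+o(1)}$, where $\iota=\inf_{x\in O}|x|^2$. When $\iota<1$, Chernoff's bound and Borel–Cantelli show that $N^{1-\iota+o(1)}$ of the points $\xi_i/R_N$ lie in $O$. This gives the count in (c). Also, $\sum_i\Pr(|\xi_i|>(1+\eta)R_i)<\infty$ for each $\eta>0$, so $\limsup_N\max_{i\le N}|\xi_i|/R_N\le1$.

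Now take a fine finite net of unit vectors $u$, and small balls about the points $tu$. Each ball eventually contains at least $N^{1-t^2}$ of the $\xi_i/R_N$. Convex combinations $\tilde p$ of the corresponding equal-weight portfolios have $\|\tilde p\|^2\le N^{t^2-1}$. The vectors $B^\top\tilde p/(tR_N)$ approximate every point of $S^{1/2}\mathbb B$ to any preassigned accuracy. Since $\zeta_NR_N$ is bounded, this proves (d). Letting $t\uparrow1$ proves $\mathcal C_N/R_N\to S^{1/2}\mathbb B$. Countably many balls suffice throughout. ∎

**Lemma 2.** *For large $N$ and any $\zeta_N\ge0$, the equilibrium satisfies the following.*

*(a) $c\sqrt N\Delta_N\le\|\bar g\|_*\le H_N$. If $\zeta_N>0$, then $H_N\le C\sqrt N\Delta_N/\delta_N$ and $\delta_N\Delta_N\le\bar g_i\le\Delta_N/\delta_N$ for all $i$.*

*(b) $\big|\sqrt{\Gamma_N}-\|\bar g\|_*\big|\le C/\sqrt N$.*

*(c) $0\le J(w^0)-\frac12|\lambda_N|^2\le C/N$, and $L_N\le C(\Delta_N+1/N)$.*

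*(d) If an allocation $w'$ has $B^\top w_e'+e=\lambda_N$ and $w_e'-\epsilon m\in\Omega(\zeta_N)$ for all $e$, then $L_N+\epsilon\Delta_N\le\frac12\int\|w_e'\|_\Psi^2\,d\pi$.*

*Proof.* (a) The portfolio $p=m+q(-B^\top m)$ has $B^\top p=0$ and $m\le p\le Cm$. Since $\bar g\ge0$,

$$\Delta_N\le\bar g^\top p\le\|\bar g\|_*\|p\|_\Sigma\le C\|\bar g\|_*/\sqrt N.$$

The bound $\|\bar g\|_*\le H_N$ is the triangle inequality. By (15), $\delta_Nm^\top g_e\le g_{ei}\le m^\top g_e/\delta_N$. Integrating, and using $\Sigma\succeq c_0I$, gives the remaining claims.

(b) Since $\Omega$ is a closed convex cone, $\theta_\zeta$ is the $\Sigma$-norm of the projection of $\Sigma^{-1}\mu$ onto $\Omega$. So $\sqrt{\Gamma_N}$ is the $\Sigma$-distance from $\Sigma^{-1}\mu$ to $\Omega$.

Let $p=m+q(\bar e)\in\Omega$. Then $\mu^0-\Sigma p=-\Psi q(\bar e)$, so $\Sigma^{-1}\mu$ is within $C/\sqrt N$ of $p-\Sigma^{-1}\bar g$. The distance from the latter point to $\Omega$ is at most $\|\bar g\|_*$. Conversely, for $w\in\Omega$ we have $\bar g^\top w\ge0$, and so

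$$\|\bar g\|_*\,\|w-p+\Sigma^{-1}\bar g\|_\Sigma\ \ge\ \|\bar g\|_*^2-\bar g^\top p\ \ge\ \|\bar g\|_*^2-C\Delta_N.$$

Part (a) completes the proof of (b).

(c) The lower bound is Jensen's inequality. The allocation $w_e'=m+\tau(\bar e-e)$ has $J(w')\le\frac12|\lambda_N|^2+C/N$, which gives the upper bound. Since $w_e'\ge-Cm$, equation (16) gives $J(w)-J(w')\le C\Delta_N$.

(d) The first-order conditions give $g_e^\top w_e'\ge\epsilon\,g_e^\top m$. By (16), $J(w)+\epsilon\Delta_N\le J(w')$. Now subtract $J(w^0)\ge\frac12|\lambda_N|^2$. ∎

**Lemma 3.** *Assume (8), let $w$ be the equilibrium allocation, and fix $\eta>0$. For large $N$:*

*(a) There is a feasible allocation $\tilde w$ with $\sup_e|B^\top(\tilde w_e-w_e)|\le\eta$ and $\sup_e\|\tilde w_e\|\le\eta$.*

*(b) For a given admissible pair, there is an allocation $\tilde w$ with $\sup_e|B^\top(\tilde w_e-w_e)|\le\eta$, $\sup_e\|\tilde w_e\|^2\le C/n_N$, and $\tilde w_e+\eta m\in\Omega(\zeta_N/t)$ for all $e$.*

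*Proof.* Partition $\mathcal E$ into finitely many cells $\mathcal E_j$ of positive mass and diameter at most $\eta/2$. The Voronoi cells of a maximal $\eta/4$-separated subset will do. Let $W_j=\int_{\mathcal E_j}w_e\,d\pi\in\Omega(\zeta_N)$. By (14), for $e\in\mathcal E_j$ the exposure of $W_j/\pi(\mathcal E_j)$ is within $\eta/2$ of that of $w_e$.

Define, coordinatewise,

$$\phi_j=\frac{(W_j)_+}{\sum_l(W_l)_+},\qquad A_j=\phi_j\,m,\qquad Q_{jl}=\phi_l\,(W_j)_-.$$

Thus $Q_{jl}\ge0$ is what cell $j$ sells short to cell $l$. Since $\sum_l(W_l)_+=m+\sum_l(W_l)_-$,

$$W_j=A_j+\sum_l(Q_{lj}-Q_{jl}),\qquad\sum_jA_j=m.$$

Let $s_{jl}=\mathbf 1^\top Q_{jl}$. Then $\sum_ls_{jl}\le\zeta_N\mathbf 1^\top W_j$, and so $\sum_{j,l}s_{jl}\le\zeta_N$.

When $s_{jl}>0$, apply Lemma 1(d) with tolerance $\eta'$ to $Q_{jl}/s_{jl}$, and let $\tilde Q_{jl}$ be $s_{jl}$ times the resulting portfolio. Otherwise let $\tilde Q_{jl}=0$. For $a\in\{1,1/t\}$, set

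$$W_j^a=A_j+a\sum_l(\tilde Q_{lj}-\tilde Q_{jl}),\qquad\tilde w_e=W_j^a/\pi(\mathcal E_j)\ \text{ for }e\in\mathcal E_j.$$

This is an allocation, and $\|\tilde w_e\|^2\le C/n_N$.

For (b), take $a=1/t$. Then $|B^\top(W_j^a-W_j)|\le2\eta'$. The short position of $W_j^a$ is at most $(\zeta_N/t)\mathbf 1^\top W_j$, and its net position is at least $\mathbf 1^\top W_j-(1/t-1)\zeta_N$. Hence

$$W_j^a+(1/t-1)\zeta_N\,m\in\Omega(\zeta_N/t).$$

In every admissible case, $(1/t-1)\zeta_N\to0$. Taking $\eta'\le\eta\min_j\pi(\mathcal E_j)/8$ proves (b).

For (a), take $a=1$. Net positions are unchanged and short positions do not increase, so the allocation is feasible. The exposure of each $W_j^a$ has an additional error of at most $2(1/t-1)\zeta_N\max_i|b_i|$. Since $\zeta_N\max_i|b_i|$ is bounded, this error is as small as we wish when $t$ is close or equal to one. ∎

**Lemma 4.** *Assume (8). Let $\mathcal C_N'$ be compact convex sets with $\delta_N\mathcal C_N'\to D'$, and define $\psi_Y'$ by (9) with $D'$ in place of $D$. For every $Y$ and any feasible allocations,*

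$$\int\min_{y\in Y}y^\top B^\top w_e\,d\pi\ \ge\ \mathbb E\psi_Y'(b)-o(1)-C\int\sum_{i:\,b_i\notin\mathcal C_N'}(1+|b_i|)\,|w_{ei}|\,d\pi.$$

*Proof.* Define $v^N$ and $\psi^N$ by (9), using $\delta_N$ and $\delta_N\mathcal C_N'$. By the contraction property, $v^N$ converges uniformly, and so $\psi^N\to\psi_Y'$ uniformly on $\mathbb R^K$. Fix $y\in Y$, and let

$$\chi_i=y^\top b_i-\psi^N(b_i)=\max_{y'\in Y}\{(y-y')^\top b_i+v^N(y')\}.$$

Then $0\le v^N(y)\le\chi_i\le C(1+|b_i|)$ for all $i$, and $\delta_N\chi_i\le v^N(y)$ when $b_i\in\mathcal C_N'$.

Let $w\in\Omega(\zeta_N)$. Its long positions contribute at least $v^N(y)\mathbf 1^\top w_+$ to $\chi^\top w$. By (2), its short positions in assets with $b_i\in\mathcal C_N'$ subtract at most the same amount. Therefore

$$y^\top B^\top w\ \ge\ \sum_iw_i\psi^N(b_i)-C\sum_{i:\,b_i\notin\mathcal C_N'}(1+|b_i|)\,|w_i|.$$

Set $w=w_e$, minimize over $y$, integrate, and apply Lemma 1(a). ∎

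**Lemma 5.** *Let the levels $\zeta_N'$ satisfy (8), let $(t,n_N)$ be admissible for them, and suppose that (11) holds with slack for them. Then the equilibrium at any level $\zeta_N\ge\zeta_N'/t$ has $L_N+\Delta_N=O(1/n_N)$.*

*Proof.* Take $\epsilon$ from the definition of slack. Consider the economy with level $\zeta_N'$ and types $e^\epsilon=\bar e+(e-\bar e)/(1-\epsilon)$, indexed by $e$. It has the same $\lambda_N$ and satisfies (11). By Theorem 2(i) and Lemma 3(b), for any $\eta>0$ and large $N$ it has an allocation with

$$|B^\top\tilde w_e+e^\epsilon-\lambda_N|\le2\eta,\qquad\|\tilde w_e\|^2\le C/n_N,\qquad\tilde w_e+\eta m\in\Omega(\zeta_N).$$

Let $\hat w_e=(1-\epsilon)\tilde w_e+\epsilon m$ and $d_e=\lambda_N-e-B^\top\hat w_e$. Then $|d_e|\le2\eta$ and $\int d_e\,d\pi=0$. Since $\tau$ is linear, $w_e'=\hat w_e+\tau(d_e)$ is an allocation, and $B^\top w_e'+e=\lambda_N$. Moreover,

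$$w_e'-\tfrac\epsilon2m=(1-\epsilon)(\tilde w_e+\eta m)+\Big[\big(\tfrac\epsilon2-(1-\epsilon)\eta\big)m+\tau(d_e)\Big].$$

By Lemma 1(b), the bracket is nonnegative for a small fixed $\eta$. So $w_e'-\frac\epsilon2m\in\Omega(\zeta_N)$. Since $\|w_e'\|^2\le C/n_N$, Lemma 2(d) completes the proof. ∎
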